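# The Complexity of Causal Responsibility for Image Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree of sufficient responsibility of a pixel is the reciprocal of the size of the smallest causal explanation that contains it. Chockler, Kelly, Kroening and Sun state that computing this degree is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete when the classifier is an arbitrary Boolean formula.

In this paper we classify the problem for every fixed piecewise-linear head applied to pooled pixel features. Depending on the geometry of the decision region, responsibility is computable in polynomial time, is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete, or is $\mathrm{FP}^{\Sigma_2^p[\log n]}$-complete. With low-precision features, the third case drops to $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete and the second to quasi-polynomial time. Under the Exponential Time Hypothesis, the last bound cannot in general be made polynomial.

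The hardest case occurs for linear classifiers with three classes. The same complexity is attained by one fixed convolutional network over a finite palette. In particular, the earlier bound does not hold for a prescribed pixel unless the polynomial hierarchy collapses.

## 1 Introduction

A common way to explain an image classification is to show a small part of the image that produces the same label on its own. Chockler et al. (2026) formalize this using actual causality. An explanation is a minimal set of pixels that preserves the label when all other pixels are masked, and a pixel has high responsibility if it belongs to a small explanation. Their tool ReX ranks pixels by an estimate of responsibility.

Two theorems justify the use of an estimate. Their Theorem B.2 says that recognizing an explanation is co-NP-complete. Their Theorem B.4 says that computing responsibility is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete. Both allow the classifier to be any formula, so neither tells us which classifiers are hard to explain.

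We consider four research questions.

- **RQ1** What is the exact complexity of the responsibility of a given pixel?
- **RQ2** Which property of the classifier determines this complexity?
- **RQ3** Does the problem become easier with approximation or with low precision?
- **RQ4** Does it remain hard when the network is fixed and only the image varies?

We study classifiers that add up per-pixel feature vectors and pass the sum to a fixed ReLU network. The relevant object is the region of sums that receive the original label. Informally, it is *sharp* if lines can cross it in arbitrarily narrow slits, and *blunt* otherwise. A blunt region is *degenerate* if it omits only finitely many affine subspaces. Our main result, Theorem 4.3, gives the following complexities for responsibility.

| Region | Features in binary | Features in unary |
|---|---|---|
| degenerate | polynomial time | polynomial time |
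| blunt, not degenerate | $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete | quasi-polynomial time |
| sharp | $\mathrm{FP}^{\Sigma_2^p[\log n]}$-complete | $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete |

This both refines and corrects their Theorem B.4. The binary search in its proof is valid for the smallest explanation overall, because a smallest label-preserving set is automatically minimal. A smallest such set *containing a prescribed pixel* need not be minimal. Enforcing minimality costs one level of the polynomial hierarchy, even for a linear classifier with three classes.

Section 2 discusses earlier work and Section 3 recalls the definitions. Section 4 states the results. Section 5 gives the algorithms, and Section 6 applies the classification to familiar classifiers. Appendix A treats necessary explanations, and Appendix B proves the lower bounds.

## 2 Related Work

Responsibility was introduced by Chockler and Halpern (2004). Under the original Halpern–Pearl definition of cause, it is $\mathrm{FP}^{\Sigma_2^p[\log n]}$-complete in general models and $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete in binary ones (Chockler et al. 2008). Explanations of images correspond instead to the modified definition of Halpern (2015). Kelly and Chockler (2025) prove co-NP-completeness for several further kinds of image explanation.

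The closest result on responsibility is Theorem 5.1 of Alechina et al. (2017). Under the modified definition, being part of a cause and having responsibility at least $1/k$ are both $\Sigma_2^p$-complete. Eiter and Gottlob (1993) proved the analogous fact for membership in a minimal model of a formula. For unrestricted formulas, the jump to the second level is thus implicit in earlier work. We determine which decision regions produce the jump and what happens for all the others.

In logic-based explainability, Barceló et al. (2020) separate perceptrons from multilayer networks, and Huang et al. (2023) study membership of a feature in some explanation. Sandrock et al. (2026) prove hardness for fixed graph neural networks. These papers quantify over all values of the hidden features, so sufficiency can itself be hard to test. Here one evaluation tests it. For a single masking value, Bassan et al. (2025) show that smallest explanations of unrestricted ReLU networks are NP-hard to approximate.

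Related questions arise for linear constraints. Deciding whether a player in a weighted voting game is ever pivotal is NP-complete (Prasad and Kelly 1990), and our lower bound for blunt regions adapts the standard reduction for that problem. Recognizing minimal solutions of homogeneous linear Diophantine systems is co-NP-complete (see Durand et al. 2002). The closest geometric classification is by Shakiba et al. (2025), who show that reaching a semilinear target in a one-counter automaton is either in $\mathrm{AC}^1$ or NP-complete. Our slit condition is in the spirit of their conditions on one-dimensional targets. They study the existence of a solution, whereas responsibility concerns minimal solutions containing a given element.

Our algorithms use representative sets, an idea going back to Monien (1985). Marx and Wollan (2015) bound such sets, in a different setting, by excluding induced matchings and related patterns.

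## 3 Background on Causal Explanations

We restate Definitions 4.1 and 4.2 of Chockler et al. (2026) in set notation. Let $V$ be the set of the $n$ pixels of an image. The causal model has an independent binary variable for each pixel, recording whether it is visible, and an output variable recording whether the label is preserved. A set $S\subseteq V$ *passes* if the label is preserved when exactly the pixels of $S$ are visible. In particular, $V$ passes.

**Definition 3.1 (Explanation and responsibility).** An *explanation* is a passing set with no passing strict subset. For $v\in V$, let $m(v)$ be the least size of an explanation containing $v$, or $\infty$ if there is none. The *responsibility* of $v$ is $1/m(v)$, where $1/\infty=0$.

The class $\mathrm{FP}^{C[\log n]}$ consists of the functions computable in polynomial time with logarithmically many queries to an oracle in $C$. Hardness is under metric reductions (Krentel 1988): the reduction builds one instance, and recovers its answer from that instance's value and the original input.

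The Exponential Time Hypothesis (ETH) implies that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001).

A *cell* of a finite family of affine functions on $\mathbb R^d$ is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of each function. Cells are convex and open in their affine hulls. We use the following standard fact (Schrijver 1986, Chapter 10; Edelsbrunner 1987).

**Fact 3.2.** Fix $d$. Given rational affine functions on $\mathbb R^d$, each of bit size at most $\beta$, one can list their cells in polynomial time, together with a rational point of bit size $O(\beta)$ in each cell. The implied constant depends only on $d$.

## 4 Theoretical Foundations of the Classification

Suppose that a classifier maps each pixel to a vector in $\mathbb Q^d$, in any way and possibly depending on its position. It sums these vectors and applies a fixed ReLU network with rational weights, followed by an argmax. Let $b$ be the sum for the fully masked image, and let $w_v$ be the change caused by revealing pixel $v$. This leads to the following model.

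**Definition 4.1 (Region and instance).** A *region* is a nonempty set $A\subseteq\mathbb R^d$ that is a union of cells of rational affine functions $g_1,\dots,g_h$. An *$A$-instance* consists of vectors $b$ and $(w_v)_{v\in V}$ in $\mathbb Q^d$. A set $S$ passes if
$$\sigma(S):=b+\sum_{v\in S}w_v\in A,$$
and we require that $V$ passes.

The region is fixed and the instance is the input, whose length we denote by $N$. In the *binary* encoding, numbers are fractions written in binary. In the *unary* encoding, they have a common denominator, and it and all numerators are written in unary. The latter models features with $O(\log N)$ bits of precision.

**Definition 4.2 (Types of region).** A *$K$-slit* of $A$ is a pair $p,q\in\mathbb R^d$ such that
$$p\in A,\qquad p+\tau q\notin A\quad\text{whenever }1\le|\tau|\le K.$$
The region is *sharp* if it has a $K$-slit for every $K\ge1$, and *blunt* otherwise. It is *degenerate* if its complement is a finite union of affine subspaces.

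A line with infinitely many points in a finite union of affine subspaces lies in that union. Hence a degenerate region has no $2$-slit and is blunt.

Our main theorem answers **RQ1–RQ3**.

**Theorem 4.3.** Fix a region $A$.

1. If $A$ is degenerate, responsibility is computable in polynomial time.
2. If $A$ is blunt and not degenerate, computing responsibility is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete in binary, and can be done in time $2^{O(\log^{h+1}N)}$ in unary.
3. If $A$ is sharp, computing responsibility is $\mathrm{FP}^{\Sigma_2^p[\log n]}$-complete in binary and $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete in unary.

In each of the three cases of $\mathrm{FP}^{C[\log n]}$-completeness, it is $C$-hard to decide whether a pixel has positive responsibility. For every fixed $0<\varepsilon<1$, it is also $C$-hard to distinguish
$$m(v)\le n^\varepsilon\qquad\text{from}\qquad n-n^\varepsilon\le m(v)\le n.$$
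Recognizing explanations is co-NP-complete for sharp regions in binary, and is in P in all other cases.

Thus every multiplicative approximation is $C$-hard in these three cases. Even if $m(v)$ is promised to be finite, the hard gap covers almost its entire range.

The quasi-polynomial case contains problems of intermediate complexity.

**Theorem 4.4.** There is a blunt region for which, under ETH, positivity of responsibility in unary cannot be decided in time $2^{o(\log^{3/2}N)}$. Under ETH, this problem is neither in P nor NP-hard.

For **RQ4**, local interactions between pixels can take the place of high precision.

**Theorem 4.5.** There is a fixed convolutional network, acting on images over a fixed finite palette, for which computing responsibility is $\mathrm{FP}^{\Sigma_2^p[\log n]}$-complete and recognizing explanations is co-NP-complete. It has one hidden layer of $3\times3$ ReLU filters with weights in $\{-1,0,1\}$, followed by sum pooling and a threshold.

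## 5 The Trimming Algorithm

We now prove the upper bounds. The algorithms build subset sums one pixel at a time and discard the sums that can no longer matter. They are correct for every region. Bluntness enters only in the running time.

### 5.1 Representing a Set of Sums

The *shadow* of a finite set $P\subseteq\mathbb Q^d$ is
$$\operatorname{Sh}(P)=\{s\in\mathbb R^d:(P+s)\cap A\ne\emptyset\}.$$
A subset $L\subseteq P$ *represents* $P$ if it has the same shadow. A set is *irredundant* if no strict subset represents it. The following is immediate.

**Observation 5.1.** Representation is transitive and is preserved by unions and translations. If $L$ represents $P$, then $L$ meets $A$ iff $P$ does.

The procedure $\operatorname{trim}(P)$ deletes points one at a time, as long as the shadow is unchanged. It returns an irredundant set representing $P$. All the shadows involved are unions of cells of the functions $s\mapsto g_k(p+s)$ with $p\in P$. By Fact 3.2, trimming takes polynomial time.

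### 5.2 Explanation Extraction

**Algorithm 1** $\mathit{smallest}(S)$

1. Set $L_0\leftarrow\{b\}$, and $L_k\leftarrow\emptyset$ for $1\le k\le|S|$.
2. For each $u\in S$, and for $k=|S|$ down to $1$, set
$$L_k\leftarrow\operatorname{trim}\bigl(L_k\cup(L_{k-1}+w_u)\bigr).$$
3. Return the least $k$ with $L_k\cap A\neq\emptyset$, or $\infty$ if there is none.

By induction and Observation 5.1, $L_k$ represents the sums $\sigma(T)$ over all $k$-element sets $T$ of processed pixels. The output is therefore the least size of a passing subset of $S$. In particular, $S$ is an explanation iff the output is $|S|$. Storing a subset with each sum also lets us extract a smallest explanation.

### 5.3 Computing the Responsibility of a Pixel

For responsibility we must track both the sum of a candidate $T$ and the sums of its strict subsets,
$$Q(T)=\{\sigma(T'):T'\subsetneq T\}.$$
For $u\notin T$,
$$Q(T\cup\{u\})=Q(T)\cup\{\sigma(T)\}\cup(Q(T)+w_u).\tag{1}$$

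**Algorithm 2** $\mathit{responsibility}(v)$

1. Start with the single state $(1,\,b+w_v,\,\{b\})$.
2. For each $u\in V\setminus\{v\}$, keep the current states, and for each current state $(k,p,L)$ add
$$\bigl(k+1,\ p+w_u,\ \operatorname{trim}(L\cup\{p\}\cup(L+w_u))\bigr).$$
Remove duplicates after each round.
3. Return the largest $1/k$ over states with $p\in A$ and $L\cap A=\emptyset$, or $0$ if there is none.

By (1) and Observation 5.1, every set $T\ni v$ of processed pixels has a state $(|T|,\sigma(T),L)$ in which $L$ represents $Q(T)$, and every state arises in this way. The test in Step 3 holds exactly when $T$ is an explanation.

### 5.4 Illustrative Example

Let $A=[0,1]\cup[2,\infty)$, $b=-1$ and $(w_1,w_2,w_3)=(5/2,-1,1/2)$. The explanations are $\{1,2\}$ and $\{1,3\}$.

Among the sums $-2,-3/2,-1$, the middle one can be discarded: if $z\in A$, then $z-1/2$ or $z+1/2$ is in $A$. Among the sums $-2,1/2,3/2$, the middle one must be kept, since it alone lies in $A$. Keeping only extreme sums would therefore be incorrect.

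### 5.5 Termination and Complexity

Both algorithms make one pass over the pixels. Their cost is controlled by the following lemma.

**Lemma 5.2.** If $A$ is blunt, every irredundant set of points of bit size at most $\beta$ has $O(\beta^h)$ elements. The implied constant depends only on $A$.

*Proof.* Choose an integer $K\ge1$ such that $A$ has no $K$-slit. Let $\{p_i\}$ be irredundant. Each point contributes something to the shadow that the others do not, so there are vectors $s_j$ with
$$x_{ij}:=p_i+s_j\in A\iff i=j.$$
By Fact 3.2, we may choose the $s_j$ of bit size $O(\beta)$.

Put $a_i=x_{ii}$. Group the indices according to the sign of each $g_k(a_i)$ and, when it is nonzero, the value of $\lfloor\log_2|g_k(a_i)|\rfloor$. There are $O(\beta^h)$ groups. We show that each has bounded size.

Within a group, color each pair $i<j$ by the cells containing $x_{ij}$ and $x_{ji}$. There are at most $9^h$ colors. If the group is larger than a constant depending on $K$ and $h$, Ramsey's theorem gives $2K+1$ indices all of whose pairs have the same color. Renumber them $0,\dots,2K$, keeping their order. There are then cells $C_0,C_+,C_-$ with
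$$a_i\in C_0,\qquad x_{ij}\in C_+,\qquad x_{ji}\in C_-\qquad(i<j).$$
Here $C_0\subseteq A$, while $C_+$ and $C_-$ are disjoint from $A$. We construct a $K$-slit.

Define $p$ and $q$ by
$$p+q=\frac1{2K}\sum_{i=0}^{2K-1}x_{i,i+1},\qquad p-q=\frac1{2K}\sum_{i=0}^{2K-1}x_{i+1,i}.$$
By convexity, $p\pm q\in C_\pm$. Since $x_{ij}+x_{ji}=a_i+a_j$, the point $p$ is a convex combination of the $a_i$, so $p\in C_0$.

The differences $x_{ij}-x_{ji}=(p_i-s_i)-(p_j-s_j)$ telescope, giving $4Kq=x_{0,2K}-x_{2K,0}$. With $\bar a=(a_0+a_{2K})/2$, this yields
$$p+Kq=p+\tfrac12(x_{0,2K}-\bar a).\tag{2}$$

We claim that $p+Kq\in C_+$. Fix $g\in\{g_1,\dots,g_h\}$.

Suppose that $g$ vanishes on $C_+$. The identity $a_1=x_{01}+x_{12}-x_{02}$ shows that $g(a_1)=0$, so $g$ vanishes on $C_0$. It then vanishes at $p$ and $p+q$, and hence at $p+Kq$.

Otherwise we may assume that $g>0$ on $C_+$. If $g(p)\le0$, then $g$ increases in the direction $q$, so $g(p+Kq)\ge g(p+q)>0$. If $g(p)>0$, all the $g(a_i)$ lie in one interval $[\gamma,2\gamma)$ with $\gamma>0$. Hence $g(p)>g(\bar a)/2$, and (2) gives
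$$g(p+Kq)=g(p)-\tfrac12g(\bar a)+\tfrac12g(x_{0,2K})>0.$$
This proves the claim.

Reversing the order of the indices gives $p-Kq\in C_-$. By convexity, $(p,q)$ is a $K$-slit, a contradiction. ∎

**Lemma 5.3.** The upper bounds in Theorems 4.3 and 4.5 hold.

*Proof.* For any classifier evaluable in polynomial time, recognizing explanations is in co-NP. The question "is $m(v)\le k$?" is therefore in $\Sigma_2^p$. It is in NP whenever explanations can be recognized in polynomial time. In both cases, binary search computes $m(v)$ with $O(\log n)$ queries.

In unary, subset sums take only $N^{O(1)}$ values, so Algorithm 1 is polynomial for every region. In binary, subset sums have bit size $O(N)$, so Lemma 5.2 makes it polynomial for blunt regions. This gives all the recognition and oracle bounds.

For a blunt region in unary, subset sums have bit size $O(\log N)$. Each set $L$ in Algorithm 2 thus consists of $O(\log^hN)$ points out of $N^{O(1)}$ possibilities. The number of states, and hence the running time, is $2^{O(\log^{h+1}N)}$.

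Finally, suppose that the complement of $A$ is a union of $c$ affine subspaces. We use the polynomial argument of Alon and Füredi (1993). Let $S$ be an explanation. For the $i$th subspace, choose an affine function $f_i$ that vanishes on it but not at $\sigma(S)$. On $\{0,1\}^S$, the polynomial
$$\prod_{i=1}^c f_i\Bigl(b+\sum_{v\in S}X_vw_v\Bigr)$$
is nonzero exactly at the all-ones point. Its multilinear form is therefore a nonzero multiple of $\prod_{v\in S}X_v$, which forces $|S|\le c$. All explanations can be listed in polynomial time. ∎

## 6 Discussion

The classification gives a threshold in the number of classes.

**Corollary 6.1.** For linear classifiers with weights in binary, responsibility is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete with two classes and $\mathrm{FP}^{\Sigma_2^p[\log n]}$-complete with any fixed number $c\ge3$ of classes. In unary, it is computable in polynomial time with two classes and is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete with $c\ge3$.

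*Proof.* Take $\sigma(S)$ to be the vector of logits. With two classes, the region is a half-space, which is not degenerate and has no $1$-slit. Translates of a half-space are nested, so irredundant sets have at most one point. Algorithm 2 is then polynomial in unary.

With at least three classes, the region of the first class has the $K$-slit
$$p=(1,0,0,\dots,0),\qquad q=(0,2,-2,0,\dots,0)$$
for every $K$. The other classes are symmetric. ∎

Two hidden neurons also suffice for the hardest case, since the region $\{z:\operatorname{ReLU}(z)+\operatorname{ReLU}(-z)<1/2\}$ is sharp. On the other hand, a blunt region need not have a convex complement. The region in Theorem 4.4 is an example.

## 7 Conclusions and Future Work

We classified responsibility for every fixed piecewise-linear head on pooled features. The same geometric condition separates the cases at high and at low precision. Three linear classes, or one fixed convolutional layer, are already as hard as an arbitrary classifier.

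Our algorithms need access to the feature vectors, and their bounds involve Ramsey numbers, so we do not propose them as replacements for black-box tools. We leave open which blunt regions admit polynomial time in unary, and whether the classification extends to heads that are not piecewise linear.

## Appendix A. The Classification in the Actual Causality Landscape

A *necessary explanation* is a minimal set of pixels whose masking changes the label (Kelly and Chockler 2025). These are the actual causes of the label in the unmasked context. Responsibility can be defined from them as in Definition 3.1.

**Proposition A.1.** For $A\ne\mathbb R^d$, Theorem 4.3 holds for necessary explanations, with the case determined by the type of $\mathbb R^d\setminus A$.

*Proof.* Necessary explanations are the explanations for the region $\mathbb R^d\setminus A$, with base point $\sigma(V)$ and vectors $-w_v$. The requirement that $V$ passes becomes the requirement that $\emptyset$ does not pass. Our upper bounds use neither requirement, and the instances built in Sections B.2–B.4 satisfy both. ∎

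For a linear classifier with three classes, $\mathbb R^d\setminus A$ has a convex complement and so is blunt. Responsibility for necessary explanations is then one level easier than responsibility for sufficient ones.

## Appendix B. The Lower Bounds

### B.1 Formulas and linear systems

Let $\varphi(x,y)$ be a nonempty CNF with three literal occurrences per clause, where $x=(x_1,\dots,x_r)$. Let $\lambda_1,\dots,\lambda_r$ be nonnegative integers in unary. With $\min\emptyset=\infty$, define
$$\mathrm{opt}_1=\min\{\lambda\cdot x:\exists y\,\varphi(x,y)\},\qquad \mathrm{opt}_2=\min\{\lambda\cdot x:\neg\exists y\,\varphi(x,y)\}.$$
The next lemma is the standard argument of Krentel (1988); see also Chockler and Halpern (2004). We write $\Sigma_1^p=\mathrm{NP}$.

**Lemma B.1.** For $k\in\{1,2\}$, computing $\mathrm{opt}_k$ is $\mathrm{FP}^{\Sigma_k^p[\log n]}$-hard. It is $\Sigma_k^p$-hard to decide whether $\mathrm{opt}_k<\infty$, and also to distinguish $\mathrm{opt}_k=0$ from $\mathrm{opt}_k=1$ when $\lambda=(1,0,\dots,0)$.

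*Proof.* Take a clocked polynomial-time machine making exactly $e=O(\log n)$ queries to a $\Sigma_k^p$ oracle. Let $x$ consist of proposed answers $\alpha_1,\dots,\alpha_e$, with $0$ meaning "yes", and one witness per query. Call $x$ admissible if, in the run with these answers, every "yes" is confirmed by its witness.

Admissibility is in P for $k=1$ and in co-NP for $k=2$. By the Cook–Levin theorem, it can be written as the condition defining $\mathrm{opt}_k$. Give $\alpha_j$ weight $2^{e-j}$, and give the witness bits weight $0$.

The correct answers are admissible with suitable witnesses. A lexicographically smaller string is not, because at the first difference it answers "yes" to a false query. Hence $\mathrm{opt}_k$ encodes the correct answers, which determine the machine's output. Taking $e=1$ gives the last claim. Requiring in addition that $\alpha_1=0$ gives the claim about finiteness. ∎

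Each reduction in Sections B.2–B.4 builds in polynomial time an instance and a pixel $v$ with
$$n=n_0+\sum_i\lambda_i,\qquad m(v)=m_0+\mathrm{opt}_k,\tag{3}$$
where $m_0\le n_0$ are computed from $\varphi$ alone. By Lemma B.1, this proves hardness of computing responsibility and of deciding positivity.

It also proves the gap in Theorem 4.3. In the last claim of Lemma B.1, replace the weight $1$ by a polynomially bounded $M\ge n_0^{1/\varepsilon}$, large enough that $n^\varepsilon<n/2$. Then $m(v)$ is either $m_0\le n^\varepsilon$ or $m_0+M\ge n-n^\varepsilon$.

We work with integer linear systems over $0/1$ variables, and identify an assignment with its set of ones. A *null set* is a solution of the system with all right-hand sides replaced by $0$. By linearity, **a solution is minimal iff it contains no nonempty null set.**

Any such system can be *packed* into one equation with the same solutions. Multiply the $j$th equation by $\Lambda^j$ and add, where $\Lambda$ exceeds the sum of the absolute values of all coefficients and right-hand sides. If the packed equation held while some original equation failed, the first nonzero residual would be divisible by $\Lambda$, which is impossible.

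We encode $\varphi$ by a homogeneous system $H(Z)=0$. The set $Z$ contains a variable $u$, and a pair $z,\bar z$ for each variable $z$ of $\varphi$ and for each of two slack variables $s,s'$ per clause. The equations are
$$z+\bar z-u=0,\qquad \ell_1+\ell_2+\ell_3+s+s'-3u=0,$$
one for each pair and one for each clause $\ell_1\vee\ell_2\vee\ell_3$. The only solution with $u=0$ is empty. An assignment to $(x,y)$ extends to a solution with $u=1$ iff it satisfies $\varphi$.

### B.2 Blunt regions

**Lemma B.2.** If $A$ is blunt and not degenerate, there are rational $p,q$ with $p+\tau q\in A$ and $p-\tau q\notin A$ for all $0<\tau\le1$.

*Proof.* Some cell $C$ outside $A$ has an affine hull that meets $A$, since otherwise $A$ would be degenerate. That intersection is a union of cells, so it contains a rational point $a$. Choose a rational $c\in C$.

On the line $c+\tau(a-c)$, membership in $A$ is constant between finitely many rational breakpoints, and it fails near $\tau=0$. Let $\tau_0>0$ be the infimum of the positive parameters at which it holds. The points just before $\tau_0$ are outside $A$. If those just after it were outside too, the point at $\tau_0$ would be an isolated point of $A$ on the line, and $A$ would be sharp. Take that point as $p$, and a small positive rational multiple of $a-c$ as $q$. ∎

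**Proposition B.3.** For a blunt region that is not degenerate, there is a reduction in binary satisfying (3) with $k=1$.

*Proof.* Substitute $u=1$ in $H$. For each $i$, add $\lambda_i$ variables $e$, each with the equation $e+\bar x_i=1$. If $H$ has $P$ pairs, every solution has size $P+\lambda\cdot x$.

All coefficients are now nonnegative and every variable occurs. Packing therefore gives an equation $a(T)=t$ with positive coefficients, where $a(T)$ is the sum of the coefficients over $T$. At the all-ones assignment, each left-hand side is at least its right-hand side, so the total $a_*$ of the coefficients is at least $t$.

Create a pixel of weight $2a_j$ for each variable $j$, and a pixel $v$ of weight $1$. Let a set pass iff its weight is at least $2t+1$. To realize this, take $p,q$ from Lemma B.2 and put $K=2a_*+2t+2$. Set $b=p-(2t+\frac12)q/K$, and give a pixel of weight $c$ the vector $cq/K$. The full set passes.

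If $T\cup\{v\}$ is an explanation with $v\notin T$, then $T$ fails, which forces $a(T)=t$. Conversely, if $a(T)=t$, then $T\cup\{v\}$ is an explanation because all weights are positive. Thus $m(v)=1+P+\mathrm{opt}_1$. ∎

### B.3 Sharp regions in binary

**Lemma B.4.** Fix a sharp region. Given an integer $K\ge2$, a rational $K$-slit of bit size $O(\log K)$ can be computed in time polynomial in $\log K$.

*Proof.* Take a $(2K)^{h+1}$-slit $(p,q)$. On the line $p+\tau q$, each $g_i$ is identically zero or has at most one zero. So one of the $h+1$ disjoint ranges
$$(2K)^j\le|\tau|\le K(2K)^j,\qquad j=0,\dots,h,$$
contains none of these isolated zeros. After rescaling $q$ by $(2K)^j$, we have
$$p\in C_0,\qquad p+q,\ p+Kq\in C_+,\qquad p-q,\ p-Kq\in C_-$$
for a cell $C_0\subseteq A$ and cells $C_\pm$ outside $A$.

By convexity, any solution of these conditions is a $K$-slit. For each of the constantly many triples of cells, they are linear sign conditions on $(p,q)$ of bit size $O(\log K)$. Apply Fact 3.2 in dimension $2d$. ∎

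**Lemma B.5.** Fix a sharp region $A$. Let $E$ be a solvable system in which every nonempty null set contains the variable $u$. In polynomial time one can build an $A$-instance, with one pixel per variable and one extra pixel, whose explanations containing $u$ are exactly the minimal solutions of $E$ containing $u$. If $E$ has a bounded number of equations and is given in unary, the instance can be produced in unary.

*Proof.* Add a variable $\omega$ whose column is the right-hand side minus the sum of all other columns. The set of all variables is now a solution. The solutions avoiding $\omega$ are the old ones, and their minimality is unchanged.

The complement of a solution containing $\omega$ is a null set of $E$. If the solution also contains $u$, this complement is empty. The solution is then the full set, which is not minimal because $E$ is solvable.

Pack the system into $a(S)=t$, and compute a $K$-slit $(p,q)$ for $K=2+|t|+\sum_j|a_j|$. Set $b=p-tq$ and $w_j=a_jq$. Then
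$$\sigma(S)=p+(a(S)-t)q,$$
which lies in $A$ iff $a(S)=t$.

With boundedly many equations in unary, $K$ is polynomially bounded. By Lemma B.4, so are a common denominator and all numerators. ∎

**Proposition B.6.** For a sharp region, there is a reduction in binary satisfying (3) with $k=2$. Recognizing explanations in binary is co-NP-hard.

*Proof.* Start with the variables $Z$. For each literal $\ell\in\{x_1,\bar x_1,\dots,x_r,\bar x_r\}$, add variables $c_\ell,d_\ell$. For each $i$, add variables $e_{i1},\dots,e_{i\lambda_i}$. Let $E$ be the system
$$H(Z)=H(1,\dots,1),\qquad c_{x_i}+c_{\bar x_i}=1,\qquad c_\ell+d_\ell-\ell=0,\qquad e_{ij}+c_{x_i}=1.$$

*Null sets.* A null set contains no $c_\ell$ and no $e_{ij}$. It therefore contains $d_\ell$ iff it contains $\ell$. The nonempty null sets are thus exactly the sets
$$D\cup\{d_\ell:\ell\in D\},\tag{4}$$
where $D$ solves $H(Z)=0$ with $u=1$. All of them contain $u$.

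*Solutions containing $u$.* If $S$ is such a solution, then $Z\setminus S$ solves $H(Z)=0$ with $u=0$. Hence $Z\subseteq S$. The remaining equations leave exactly one solution for each $\xi\in\{0,1\}^r$:
$$S_\xi=Z\cup\{d_\ell:\ell\text{ true under }\xi\}\cup\{c_\ell:\ell\text{ false under }\xi\}\cup\{e_{ij}:\xi_i=1\}.$$
Its size is $|Z|+2r+\lambda\cdot\xi$.

The null set (4) lies in $S_\xi$ iff $D$ assigns $\xi$ to $x$. So $S_\xi$ is minimal iff $\varphi(\xi,y)$ is unsatisfiable. Lemma B.5 gives
$$m(u)=|Z|+2r+\mathrm{opt}_2.$$
For $r=0$, the set $Z$ is an explanation iff $\varphi$ is unsatisfiable, which proves co-NP-hardness. ∎

### B.4 Sharp regions in unary

Here we can afford only a bounded number of equations. We use minimality to impose the remaining constraints.

**Proposition B.7.** For a sharp region, there is a reduction in unary satisfying (3) with $k=1$.

*Proof.* We first apply the usual reduction to independent sets (cf. Karp 1972). For each variable of $\varphi$, create two adjacent vertices, one per literal. For each clause, create a triangle on its literal occurrences, and join each occurrence to the vertex of the opposite literal.

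Let $\kappa$ be the number of variables plus the number of clauses. Give the vertex of the literal $x_i$ weight $\lambda_i$, and give all other vertices weight $0$. An independent set of size $\kappa$ selects an assignment and a true literal in each clause. Its least possible weight is $\mathrm{opt}_1$.

Number the vertices $1,\dots,\nu$, write $\mu_i$ for their weights, and let $F$ be the edge set. Put $R_1=\sum_{i\le\nu} i$, $R_2=\sum_{i\le\nu} i^2$ and $R=R_1+R_2$. Form a system of six equations with the following columns.

| Variables | Column |
|---|---|
| $u$ | $(-2,-1,0,0,0,0)$ |
| vertex $i$ | $(1,0,0,i,i^2,\mu_i)$ |
| edge $\{i,j\}$ | $(0,1,0,-i-j,-i^2-j^2,-\mu_i-\mu_j)$ |
| $R$ fillers of type 1 | $(0,0,1,1,0,0)$ |
| $R$ fillers of type 2 | $(0,0,1,0,1,0)$ |
| $R$ fillers of type 3 | $(0,0,1,0,0,0)$ |
| $\sum_i\mu_i$ padding variables | $(0,0,0,0,0,-1)$ |

The right-hand side is the column of $u$, plus all the edge columns, plus $(\kappa,0,R,R_1,R_2,0)$.

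*Null sets.* The third coordinate excludes fillers. If $u$ is absent, the first two coordinates exclude vertices and edges, and the last then excludes padding. If $u$ is present, the set has exactly two vertices and one edge. A pair of numbers is determined by its sum and its sum of squares (the classical Sidon set construction), so the vertices are the ends of the edge. The last coordinate again excludes padding. Conversely, $u$ together with an edge and its ends is a null set.

*Solutions containing $u$.* Such a solution contains all edges, a set $I$ of $\kappa$ vertices, $R$ fillers and $\mu(I)$ padding variables. Every $\kappa$-element set $I$ occurs: use $R_1-\sum_{i\in I}i$ fillers of type 1, $R_2-\sum_{i\in I}i^2$ of type 2, and type 3 for the rest.

By the description of the null sets, the solution is minimal iff $I$ is independent. Lemma B.5 gives a unary instance with
$$m(u)=1+|F|+\kappa+R+\mathrm{opt}_1.\qquad∎$$

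Lemma 5.3 and Propositions B.3, B.6 and B.7 prove Theorem 4.3.

### B.5 A region of intermediate complexity

*Proof of Theorem 4.4.* Let
$$B=\{(x,y):x,y\ge0,\text{ and }x\ge2y\text{ or }y\ge2x\}.$$
View $\mathbb R^{17}$ as one coordinate $z$ and eight planes. Let $A$ consist of the points for which $z\ge0$ or the projection to some plane lies outside $B$.

*The region is blunt.* A $4$-slit of $A$ would project to a $4$-slit of $[0,\infty)$ or of $\mathbb R^2\setminus B$. The half-line has none.

Suppose that $(p,q)$ is a $4$-slit of $\mathbb R^2\setminus B$. Since $p\pm4q$ are nonnegative, $|q_x|\le p_x/4$ and $|q_y|\le p_y/4$. As $p\notin B$, the points $p\pm q$ lie in different ones of the two convex cones making up $B$. Hence
$$\tfrac54p_x\ge\tfrac32p_y,\qquad \tfrac54p_y\ge\tfrac32p_x.$$
This forces $p=0\in B$, a contradiction.

*Slots and links.* Given a graph $G$ on $\nu$ vertices, we encode 3-colorability as a grid tiling problem (Marx 2007). Split the vertices into $k=\lceil\nu^{1/3}\rceil$ groups $U_i$ of size at most $\lceil\nu^{2/3}\rceil$. Number the 3-colorings of each group by integers in $[0,D)$, where $D=3^{\lceil\nu^{2/3}\rceil}$.

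For $1\le i,j\le k$, *slot* $(i,j)$ has one pixel for each pair of colorings of $U_i$ and $U_j$ that properly colors $G[U_i\cup U_j]$. When $i=j$, the two colorings must coincide. If a slot is empty, $G$ is not 3-colorable and we stop.

A *link* between $(i,j)$ and $(i,j+1)$ requires equal first colorings. A link between $(i,j)$ and $(i+1,j)$ requires equal second colorings. Then $G$ is 3-colorable iff one pixel per slot can be chosen so that all links hold. For each link, add a further slot containing a single pixel, its *checker*.

*The planes.* The links split into four matchings. Give each matching two planes, with signs $\eta=1$ and $\eta=-1$. Put
$$Y_\ell=100^\ell D,\qquad X_\ell=4(Y_1+\dots+Y_\ell).$$
In each of these planes, the $\ell$th link of the matching assigns the following vectors:

- $(0,Y_\ell+\eta\alpha)$ to a pixel in its first slot whose compared coloring is $\alpha$;
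- $(0,Y_\ell-\eta\alpha')$ to a pixel in its second slot whose compared coloring is $\alpha'$;
- $(X_\ell,0)$ to its checker.

All other plane coordinates, including those of $b$, are zero.

Let $T$ contain exactly one pixel per slot. We claim that all links hold iff all subset sums of $T$ lie in $B$ in every plane.

Suppose first that the sums lie in $B$, and fix a matching. Take the $\ell$th checker and the chosen pixels in the two slots of each of the links $1,\dots,\ell$. Their sum is $(X_\ell,\,X_\ell/2+\eta\Delta_\ell)$, where $\Delta_\ell=\sum_{j\le\ell}(\alpha_j-\alpha'_j)$. Since $|\Delta_\ell|\le\ell D\le X_\ell/2$, this point has $y<2x$. It must therefore have $x\ge2y$, that is, $\eta\Delta_\ell\le0$. The two signs give $\Delta_\ell=0$ for every $\ell$, so every link holds.

Conversely, suppose that all links hold. Fix a plane and a subset of $T$, with sum $(x,y)\ge0$. If the subset has no checker of this matching, then $x=0$ and the sum lies in $B$. Otherwise let $\ell$ be its largest checker index. If it has no pixel from a later link, then $y\le X_\ell/2\le x/2$. If it has one, then $y\ge99Y_\ell$, while $x\le X_1+\dots+X_\ell\le16Y_\ell$. In both cases the sum lies in $B$, which proves the claim.

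*One pixel per slot.* Number all slots $0,\dots,\kappa-1$, where $\kappa=O(k^2)$. Give the pixels of slot $s$ the weight $a_s=\kappa2^\kappa+2^s$, and put $t=\sum_sa_s=\kappa^22^\kappa+2^\kappa-1$.

Fewer than $\kappa$ pixels weigh less than $t$, and more than $\kappa$ weigh more. Also, $\kappa$ powers of two with sum $2^\kappa-1$ must be distinct. So a set has weight $t$ iff it has exactly one pixel per slot.

Let the $z$-coordinate be $2a_s$ for a pixel in slot $s$, and $-(2t+1)$ for $b$. Add a pixel $v$ with $z$-coordinate $1$ and all other coordinates zero. The full set passes.

If $T\cup\{v\}$ is an explanation with $v\notin T$, then adding $v$ makes $z$ nonnegative, so $T$ has weight $t$. All subsets of $T$ fail, so their sums lie in $B$ in every plane. Conversely, these two conditions make $T\cup\{v\}$ an explanation. Thus $v$ has positive responsibility iff $G$ is 3-colorable.

The unary instance has length $2^{O(\nu^{2/3})}$ and is built in that time. An algorithm running in time $2^{o(\log^{3/2}N)}$ would decide 3-colorability in time $2^{o(\nu)}$. If the problem were NP-hard, Theorem 4.3 would put NP in quasi-polynomial time. Both conclusions contradict ETH. ∎

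### B.6 A fixed convolutional network

*Proof of Theorem 4.5.* The upper bounds are in Lemma 5.3.

*The network.* The palette has one color for each relation on four bits. Colors are one-hot vectors, and a masked pixel is the zero vector. We call the $3\times3$ windows at stride $2$ *tiles*. A tile has a center and four *ports*, the pixels adjacent to the center. Neighboring tiles share a port. We write $\mathsf N,\mathsf S,\mathsf W,\mathsf E$ for the visibility bits of the ports.

A tile is *legal* if its center is visible and these bits satisfy the relation given by the center's color. The colors of the other pixels are irrelevant.

Each illegal configuration is a conjunction of five conditions, one for the center and one for each port. The indicator of each condition is affine in the channels of its pixel, with coefficients in $\{-1,0,1\}$. A ReLU filter applied to the sum of the indicators minus $4$ detects the configuration. Summing all these filters over the image and thresholding at $1/2$ gives a fixed network that accepts iff every tile is legal.

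*The formula.* Take the system $E$ of Proposition B.6 without the variables $e_{ij}$ and their equations. Each equation has at most six variables, so $E$ is equivalent to a CNF of polynomial size. Add a new positive literal $\omega$ to every clause, and add a clause $\neg\omega\vee X$ for every other variable $X$.

The models of the resulting formula $\Psi$ are the solutions of $E$ and the all-ones assignment. Its minimal models containing $u$ are the sets $S_\xi$ for which $\varphi(\xi,y)$ is unsatisfiable. Every clause has a positive literal.

*The image.* Use a start column of tiles, then a left column for each variable, a middle column, and a right column for each variable. All tiles in variable columns require $\mathsf N=\mathsf S$. Each clause has a row with the following additional requirements.

- The start tile requires $\mathsf E=1$.
- A left tile requires $\mathsf E=\mathsf W\wedge\mathsf N$ if its variable occurs negatively, and $\mathsf E=\mathsf W$ otherwise.
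- The last right tile whose variable occurs positively requires $\mathsf W=\mathsf N$. Earlier right tiles require $\mathsf W=\mathsf E\vee\mathsf N$ if their variable occurs positively, and $\mathsf W=\mathsf E$ otherwise. Later ones require nothing more.
- The middle tile requires $\mathsf W\le\mathsf E$.

The row compares the conjunction of the negated variables with the disjunction of the positive ones, and so checks the clause. For each variable $X$, add a row built as for $\neg X\vee X$, but with $\mathsf W=\mathsf E$ in the middle. It forces the two columns of $X$ to agree.

The accepted sets now consist of all centers, the constrained ports that have value $1$ under some model of $\Psi$, and any unconstrained pixels. Each constrained port is a monotone function of the model, with value $1$ on the all-ones model. Each variable is also the value of some port. Hence the full image is accepted, and the explanations correspond exactly to the minimal models of $\Psi$. The case $r=0$ gives co-NP-hardness of recognition.

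*The weights.* Let $\Lambda$ exceed the number of pixels used so far, and append $\Lambda\max_i\lambda_i$ rows of tiles. In the left column of $d_{x_i}$, the first $\Lambda\lambda_i$ new tiles require $\mathsf N=\mathsf S$. The other new tiles leave their ports unconstrained.

Let $M$ be the total number of tiles. The explanation corresponding to $S_\xi$ has size
$$M+\Lambda\,\lambda\cdot\xi+j\qquad\text{for some }0\le j<\Lambda.$$
For a vertical port $v$ in a column of $u$, we obtain $\mathrm{opt}_2=\lfloor(m(v)-M)/\Lambda\rfloor$ when $m(v)$ is finite, and $\mathrm{opt}_2=\infty$ otherwise. Lemma B.1 completes the proof. ∎
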